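\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\heading}[1]{\bigskip\begin{center}{\large\textbf{#1}}\end{center}}

\begin{document}

\begin{center}
{\Large \textbf{On the compact sets that admit universal RBF networks with finitely many centroids}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} RBF (Radial Basis Function) networks with finitely many fixed centroids are not dense in $C(X)$ if the compact set $X\subset\R^d$, $d\ge2$, has an interior point. We prove that this is the only topological obstruction. There is a finite set of centroids, depending only on $d$, such that any compact set without interior points can be moved by an arbitrarily small homeomorphism onto a set on which every continuous function is exactly a sum of continuous radial functions with these centroids. The same method gives a superposition theorem of Kolmogorov type whose inner functions are linear combinations of the coordinates and of a single nonlinear function.

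\heading{1. Introduction}

An RBF network computes the distances from its input to a number of points, called centroids, applies an activation function to each distance and forms a linear combination of the results. Such networks have been a standard tool of multivariate approximation since the work of Broomhead and Lowe \cite{Br}. If the centroids may be chosen freely, then under mild conditions on the activation the networks approximate every continuous function on every compact set (see Park and Sandberg \cite{Park} and Liao, Fang and Nuttle \cite{Lia}).

Ismayilova and Ismayilov \cite{II} asked what remains of this property when the centroids are confined to a finite set $S=\{\bc_1,\dots,\bc_k\}\subset\R^d$. They considered the networks with shifts
$$
\mathcal G(g,S)=\operatorname{span}\{g(\|\bx-\bc\|-\nu):\ \bc\in S,\ \nu\in\R\}
$$
and the larger space
$$
\mathcal R(S)=\Big\{\sum_{i=1}^k g_i(\|\bx-\bc_i\|):\ g_i\in C(\R)\Big\}.
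$$
Suppose the activation $g\in C(\R)$ is not mean periodic, that is, its translates span a dense subspace of $C(\R)$. By Schwartz \cite{Sch}, this holds for every nonconstant bounded $g$ with a limit at $+\infty$ or $-\infty$. Then the two spaces have the same closure in $C(X)$ for each compact $X$. The question of \cite{II} is for which $X$ this closure is all of $C(X)$.

It is observed in \cite{II}, by means of a theorem of Vitushkin and Henkin \cite{Vit}, that for $d\ge2$ such a set has no interior points. The paper also gives a sufficient condition, based on Sproston and Straus \cite{Sp}, and a criterion for two centroids, based on Marshall and O'Farrell \cite{Mar}. The sufficient condition fails as soon as $X$ contains a topological disc (see Remark 4.1).

Examples of higher dimension come from the superposition theorems of Kolmogorov \cite{Kol} and Ostrand \cite{Ost}. On any compact metric space of dimension $n$ there are continuous functions $\varphi_1,\dots,\varphi_{2n+1}$ such that every continuous function has the form
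$$
f=\sum_{q=1}^{2n+1}g_q\circ\varphi_q,\qquad g_q\in C(\R).\eqno(1.1)
$$
The distances to $d$ suitable centroids are local coordinates in $\R^d$. Hence (1.1) produces sets $X\subset\R^d$ with $\mathcal R(S)=C(X)$ in all dimensions up to $(d-1)/2$. Sternfeld \cite{St} proved that for $n\ge2$ the number $2n+1$ cannot be lowered, so this construction goes no further. For the exceptional case of two functions on a continuum, see Skopenkov \cite{Sko}. One may of course add more centroids, but the new distances are locally smooth functions of the old ones. To our knowledge, the literature does not decide whether they can help even for a surface in $\R^3$. The situation is the same for ridge functions $g(\ba\cdot\bx)$ with finitely many directions (see the monograph \cite{Ism} for that theory).

In this paper we answer the question of \cite{II} up to homeomorphism. We construct one finite set $S\subset\R^d$ with the following property. \emph{If $X\subset\R^d$ is any compact set without interior points, then there are homeomorphisms $h$ of $\R^d$, arbitrarily close to the identity, such that $\mathcal R(S)=C(h(X))$} (Theorems 4.1 and 4.2). Thus finitely many centroids can be universal on a closed topological hypersurface, and the largest possible dimension of $X$ is exactly $d-1$. The number of centroids is subexponential in $d$.

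We also prove that for a typical continuous function $\psi$ on $[0,1]^n$, every continuous function on this cube can be written as
$$
f(\bx)=\sum_{q=1}^k g_q\big(\ba_q\cdot\bx+\lambda_q\psi(\bx)\big),\qquad g_q\in C(\R),\eqno(1.2)
$$
where $k$, $\ba_q$ and $\lambda_q$ depend only on $n$ (Theorem 5.1). Formula (1.2) has more terms than (1.1), but its inner functions lie in a space of the least possible dimension $n+1$. It differs from Sprecher's theorem \cite{Spr}, where one univariate function is used to build $2n+1$ different nonsmooth functions $\varphi_q$.

Throughout the paper, $|A|$ is the cardinality of a finite set $A$. A property holds for a \emph{typical} element of a complete metric space if it holds on a dense $G_\delta$ subset.

\heading{2. Sets of positive measure}

We begin with the obstruction. Following \cite{II}, a set of distinct points $\bx_1,\dots,\bx_m$ is called a \emph{cycle} with respect to $S$ if the points can be given weights $\lambda_j$, not all zero, whose sum over each sphere centered at a point of $S$ vanishes. The functional $f\mapsto\sum\lambda_jf(\bx_j)$ then annihilates $\mathcal R(S)$. So $\mathcal R(S)$ is not dense in $C(X)$ if $X$ contains a cycle. The following theorem shows that cycles rule out not only sets with interior points, but all sets of positive measure.

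\bigskip

\textbf{Theorem 2.1.} \textit{Assume $d\ge2$ and $X\subset\R^d$ is a compact set of positive Lebesgue measure. Then $X$ contains a cycle with respect to any finite set $S=\{\bc_1,\dots,\bc_k\}$.}

\bigskip

\textbf{Proof.} By Fubini's theorem, some two-dimensional plane meets $X$ in a set of positive area. Spheres about $\bc_i$ cut this plane in circles about the projection $b_i$ of $\bc_i$. We may therefore assume that $X\subset\mathbb C$ and that the centroids are $b_1,\dots,b_k$. We use the counting argument which underlies the amenability of the group of plane motions.

The additive group $\Gamma$ generated by the $b_i$ is isomorphic to some $\mathbb Z^m$. If $B$ is a large cube in it, then the sets $B_i=B\cup(B-b_i)$ satisfy
$$
\sum_{i=1}^k|B_i|^k<(k+1)|B|^k.\eqno(2.1)
$$
For $|\zeta|=1$, $0\le j\le k$ and $\beta\in\Gamma^k$, consider the motion
$$
w_{j,\beta}(z)=\zeta^j\Big(z+(1-\zeta)\sum_{l=1}^k\beta_l\zeta^{-l}\Big).
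$$
The $(k+1)|B|^k$ motions with $\beta\in B^k$ are distinct for all but finitely many $\zeta$, and they tend to the identity as $\zeta\to1$. Hence we can fix $\zeta$ so that they are distinct and all map one subset of $X$ of positive area into $X$. Two of them agree at no more than one point. So for some $z$ the points $w_{j,\beta}(z)$, $\beta\in B^k$, are distinct and lie in $X$.

The rotation $w\mapsto\zeta w+(1-\zeta)b_i$ about $b_i$ takes $w_{j-1,\beta}(z)$ to $w_{j,\beta'}(z)$, where $\beta'$ is obtained by adding $b_i$ to $\beta_j$. Thus each of our points is at the same distance from $b_i$ as a point $w_{0,\beta''}(z)$ with $\beta''\in B_i^k$. They therefore lie on at most $|B_i|^k$ circles about $b_i$. By (2.1), the homogeneous linear system for the weights has fewer equations than unknowns, and so it has a nonzero solution. \hfill$\square$

\heading{3. Approximation on mosaics}

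Radial functions of $\bx$ are ridge functions of $(\|\bx\|^2,\bx)$. For this reason we work in this section with ridge functions in a space $\R^D$, $D\ge2$. Fix a finite set $A\subset\Q^D\setminus\{\mathbf 0\}$ of directions.

\bigskip

\textbf{Definition 3.1.} \textit{Consider finitely many nonempty compact sets $Y_\sigma$, $\sigma\in\Sigma$, called faces, each given together with a hyperplane}
$$
H_\sigma=\{\by\in\R^D:\ \ba_\sigma\cdot\by=t_\sigma\}\supset Y_\sigma,\qquad\ba_\sigma\in A.
$$
\textit{This family, and also its union $Y$, is called a $\delta$-mosaic if}

\textit{(M1) the levels $t_\sigma$, $\sigma\in\Sigma$, are linearly independent over $\Q$;}

\textit{(M2) whenever $H_\tau$ meets $Y_\sigma$ and $H_\sigma$ meets $Y_\tau$, we have $\operatorname{diam}(Y_\sigma\cup Y_\tau)\le\delta$.}

\bigskip

Taking $\sigma=\tau$, we see that every face is small. In the plane, segments of length at most $\delta/2$ which satisfy (M1) always form a $\delta$-mosaic, because two segments as in (M2) have a common point. In $\R^3$ condition (M2) is a real restriction: it forbids two distant faces to meet the same line $H_\sigma\cap H_\tau$.

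The purpose of the definition is as follows. A ridge function can put any value on a face $Y_\tau$, but it puts this value on all of $H_\tau$, which cuts through distant faces $Y_\sigma$. We shall remove the value from the flats $H_\tau\cap H_\sigma$, using further directions. By (M2), this does not disturb $Y_\tau$. Condition (M1) keeps the errors of these corrections from piling up, as the next lemma shows. Put $\theta_\sigma(\by)=\ba_\sigma\cdot\by-t_\sigma$.

\bigskip

\textbf{Lemma 3.1.} \textit{Assume (M1) holds. Then for any $\by\in\R^D$ the rational vector space}
$$
V(\by)=\Big\{\lambda\in\Q^\Sigma:\ \sum_\sigma\lambda_\sigma\theta_\sigma(\by)=0\Big\}
$$
\textit{has dimension at most $D$. In particular, $\by\in H_\sigma$ for at most $D$ indices $\sigma$.}

\bigskip

\textbf{Proof.} If $\lambda\in V(\by)$ and $\sum\lambda_\sigma\ba_\sigma=\mathbf 0$, then $\sum\lambda_\sigma t_\sigma=0$, and so $\lambda=0$. Hence $\lambda\mapsto\sum\lambda_\sigma\ba_\sigma$ embeds $V(\by)$ in $\Q^D$. If $\by\in H_\sigma$, then $V(\by)$ contains the $\sigma$-th coordinate vector. \hfill$\square$

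\bigskip

We now fix some constants which depend only on $D$. Put $\eta=1/(8D)$. Let $p$ be a polynomial of the least degree $r$ such that
$$
p(0)=1,\qquad|p(i)|\le\eta\quad\text{for }i=1,\dots,D.\eqno(3.1)
$$
Clearly $1\le r\le D$. The Chebyshev polynomials satisfy $T_m\big(\frac{D+1}{D-1}\big)\ge\frac12e^{2m/\sqrt D}$. Therefore $T_m\big(\frac{D+1-2t}{D-1}\big)/T_m\big(\frac{D+1}{D-1}\big)$ satisfies (3.1) once $m\ge\frac12\sqrt D\log(16D)$, and so $r=O(\sqrt D\log D)$. This way of shortening an inclusion--exclusion formula is due to Linial and Nisan \cite{LN}. Put
$$
M=2^r\big(D(r+1)\big)^{r+1},\qquad N=8DrM,
$$
and enlarge $A$ to the set
$$
A^*=\{\ba_0+s\ba_1+\dots+s^j\ba_j:\ 0\le j\le r,\ \ba_i\in A,\ s=1,\dots,N\}\setminus\{\mathbf 0\}.
$$
If $|A|\le2D^2$, then with an absolute constant $C$
$$
|A^*|\le(r+1)N|A|^{r+1}\le\exp\big(C\sqrt D\log^2D\big).\eqno(3.2)
$$
The point of the following lemma is that neither $A^*$ nor $M$ depends on the number of faces.

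\bigskip

\textbf{Lemma 3.2.} \textit{Assume $Y$ is a $\delta$-mosaic, $f\in C(Y)$, $|f|\le1$, and $|f(\by)-f(\by')|\le\eta$ whenever $\|\by-\by'\|\le\delta$. Then there exist $g_\bb\in C(\R)$, $\bb\in A^*$, such that $|g_\bb|\le M$ and}
$$
\Big|f(\by)-\sum_{\bb\in A^*}g_\bb(\bb\cdot\by)\Big|<1-5\eta\qquad\textit{for all }\by\in Y.\eqno(3.3)
$$

\textbf{Proof.} We approximate $f$ first by characteristic functions of flats, then by characteristic functions of hyperplanes, and finally by continuous ridge functions.

\smallskip

\emph{Step 1.} Choose points $\by_\tau\in Y_\tau$ and put
$$
I(\by)=\{\sigma:\ \by\in H_\sigma\},\qquad
J(\tau)=\{\sigma:\ H_\tau\cap Y_\sigma\ne\emptyset,\ H_\sigma\cap Y_\tau=\emptyset\},
$$
$$
n_\tau(\by)=|J(\tau)\cap I(\by)|,\qquad
F(\by)=\frac1D\sum_{\tau\in I(\by)}f(\by_\tau)\,p\big(n_\tau(\by)\big).
$$
By Lemma 3.1, $|I(\by)|\le D$. Let $\by\in Y_\sigma$. Every hyperplane through $\by$ meets $Y_\sigma$, so $n_\sigma(\by)=0$. Thus the number $m$ of indices $\tau\in I(\by)$ with $n_\tau(\by)=0$ satisfies $1\le m\le D$.

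For such an index $\tau$ we have $\sigma\notin J(\tau)$, although $H_\tau$ meets $Y_\sigma$ at $\by$. Hence $H_\sigma$ meets $Y_\tau$. By (M2), $\|\by-\by_\tau\|\le\delta$, so the corresponding term of the sum differs from $f(\by)$ by at most $\eta$. By (3.1), each of the other terms has absolute value at most $\eta$. It follows that $|F(\by)-\frac mDf(\by)|\le\eta$, and so
$$
|f-F|\le1-\frac1D+\eta=1-7\eta\qquad\text{on }Y.\eqno(3.4)
$$

Write $p(t)=\sum_{j=0}^rp_j\binom tj$. Here $p_j$ is the $j$-th forward difference of $p$ at $0$, so $|p_j|\le2^j$. The number $\binom{n_\tau(\by)}j$ counts the $j$-element subsets of $J(\tau)\cap I(\by)$. Also $\tau\notin J(\tau)$. Denoting characteristic functions by $\mathbf 1$, we obtain
$$
F=\sum_{\Lambda\subset\Sigma,\ 1\le|\Lambda|\le r+1}v_\Lambda\mathbf 1_{L_\Lambda},\qquad L_\Lambda=\bigcap_{\sigma\in\Lambda}H_\sigma,
$$
where $v_\Lambda$ is the sum of $p_{|\Lambda|-1}f(\by_\tau)/D$ over all $\tau\in\Lambda$ with $\Lambda\setminus\{\tau\}\subset J(\tau)$. There is at most one such $\tau$, since $\sigma\in J(\tau)$ excludes $\tau\in J(\sigma)$. Hence $|v_\Lambda|\le2^r$.

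\smallskip

\emph{Step 2.} Order each of these sets in some way, $\Lambda=\{\sigma_0,\dots,\sigma_j\}$, and put
$$
H_{\Lambda,s}=\Big\{\by:\ \sum_{i=0}^js^i\theta_{\sigma_i}(\by)=0\Big\},\qquad
G=\sum_\Lambda\frac{v_\Lambda}N\sum_{s=1}^N\mathbf 1_{H_{\Lambda,s}}.
$$
A point of $L_\Lambda$ lies in $H_{\Lambda,s}$ for all $s$. Any other point does so for at most $r$ values of $s$, since these are roots of a nonzero polynomial of degree at most $r$.

Fix $\by\in\R^D$ and call $\Lambda$ \emph{active} if $\by\in H_{\Lambda,s}$ for some $s$. Only active sets contribute to $F(\by)$ and $G(\by)$. An active set is the support of a vector of $V(\by)$ with at most $r+1$ nonzero entries. Among all such vectors choose a basis of their span. By Lemma 3.1 it has at most $D$ members, so all active sets lie in one set of at most $D(r+1)$ indices. There are thus at most $(D(r+1))^{r+1}$ active sets, and
$$
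\sum_{\Lambda\text{ active}}|v_\Lambda|\le M.\eqno(3.5)
$$
Consequently $|F-G|\le Mr/N=\eta$. By (3.4), $|f-G|\le1-6\eta$ on $Y$.

Each $H_{\Lambda,s}$ is a hyperplane with normal $\sum s^i\ba_{\sigma_i}\in A^*$, unless this vector is zero, in which case $H_{\Lambda,s}$ is empty by (M1). Collecting terms, we get $G(\by)=\sum_{\bb\in A^*}G_\bb(\bb\cdot\by)$, where each $G_\bb:\R\to\R$ has finite support. Since (3.5) holds at every point of $\R^D$, we have $|G_\bb|\le M$.

\smallskip

\emph{Step 3.} Let $\mathcal K\subset C(Y)$ be the convex set of all sums $\sum g_\bb(\bb\cdot\by)$ with $g_\bb\in C(\R)$ and $|g_\bb|\le M$. We may assume that $\operatorname{dist}(f,\mathcal K)>0$. By the Hahn--Banach theorem, there is a signed measure $\mu$ on $Y$ of total variation $1$ such that
$$
\int(f-u)\,d\mu\ge\operatorname{dist}(f,\mathcal K)\qquad\text{for all }u\in\mathcal K.
$$
Each $G_\bb$ is a pointwise limit of continuous functions bounded by $M$. By dominated convergence, the last inequality also holds for $u=G$. Therefore $\operatorname{dist}(f,\mathcal K)\le1-6\eta$, which gives (3.3). \hfill$\square$

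\bigskip

The small gain in (3.3) is enough for exact representation. To see this we use Kolmogorov's iteration, in the Baire category form of Hedberg \cite{Hed} and Kahane \cite{Kah}.

\bigskip

\textbf{Lemma 3.3.} \textit{Let $X$ be a compact metric space, $\mathcal E$ a complete metric space, and $e\mapsto u_e$ a continuous map from $\mathcal E$ to $C(X,\R^D)$ such that every $u_e$ is one-to-one. Assume that}

\textit{$(*)$ for any nonempty open $\mathcal O\subset\mathcal E$ and any $\delta>0$ there is a $\delta$-mosaic $Y$, each neighborhood of which contains $u_e(X)$ for some $e\in\mathcal O$.}

\textit{Then for a typical $e\in\mathcal E$ every $f\in C(X)$ has the form}
$$
f=\sum_{\bb\in A^*}g_\bb(\bb\cdot u_e),\qquad g_\bb\in C(\R),\quad|g_\bb|\le3DM\|f\|.
$$

\textbf{Proof.} Let $f_1,f_2,\dots$ be dense in the unit ball of $C(X)$. Let $\mathcal U_j$ be the set of all $e$ such that $\|f_j-\sum g_\bb(\bb\cdot u_e)\|<1-4\eta$ for some $g_\bb\in C(\R)$ with $|g_\bb|\le M$. This set is open.

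To prove that it is dense, take $e_0\in\mathcal E$ and an open neighborhood $\mathcal O$ of $e_0$. By Tietze's theorem, $f_j=\tilde f\circ u_{e_0}$, where $\tilde f\in C(\R^D)$ has compact support and $|\tilde f|\le1$. Shrink $\mathcal O$ so that $\|f_j-\tilde f\circ u_e\|<\eta$ for $e\in\mathcal O$. Choose $\delta$ so that $\tilde f$ varies by at most $\eta$ over distances at most $\delta$, and take $Y$ from $(*)$. Lemma 3.2 gives inequality (3.3) for $\tilde f$ on $Y$, and by continuity on a neighborhood of $Y$. This neighborhood contains $u_e(X)$ for some $e\in\mathcal O$, and then $e\in\mathcal U_j$.

Now let $e\in\bigcap_j\mathcal U_j$. For every $f\in C(X)$ there are continuous $g_\bb$ with $|g_\bb|\le M\|f\|$ and $\|f-\sum g_\bb(\bb\cdot u_e)\|\le(1-3\eta)\|f\|$. Apply this to the remainder, and repeat. For each $\bb$ the resulting functions form a uniformly convergent series, whose sum is bounded by $M\|f\|/(3\eta)\le3DM\|f\|$. \hfill$\square$

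\bigskip

It remains to construct mosaics. We shall make them from the sides of small curvilinear boxes. Fix a continuous one-to-one map $U:\R^d\to\R^D$.

\bigskip

\textbf{Definition 3.2.} \textit{Assume $\ba_1,\dots,\ba_d\in A$ and $\bx\mapsto(\ba_i\cdot U(\bx))_{i=1}^d$ maps an open set $W\subset\R^d$ homeomorphically onto an open set containing $\prod_i[t_i^-,t_i^+]$, where $t_i^-<t_i^+$. Then}
$$
\Delta=\{\bx\in W:\ t_i^-<\ba_i\cdot U(\bx)<t_i^+,\ i=1,\dots,d\}
$$
\textit{is called a box with directions $\ba_i$ and levels $t_i^\pm$.}

\bigskip

The boundary of a box consists of $2d$ compact \emph{sides}, and $U$ maps each side into a hyperplane $\ba_i\cdot\by=t_i^\pm$. Given a compact set $K\subset\R^d$, put
$$
E(\bz,\bz')=\{\ba\in A:\ \ba\cdot U(\bz)=\ba\cdot U(\bz')\},\qquad\bz,\bz'\in K,\ \bz\ne\bz'.
$$
We call a subset of $A$ \emph{admissible} if it is obtained from $A$ by removing at most $D$ of the sets $E(\bz,\bz')$.

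\bigskip

\textbf{Lemma 3.4.} \textit{Let $\mathcal B$ be a class of boxes, each of which stays in $\mathcal B$ under sufficiently small changes of its levels. Assume that for every admissible set, every point of $K$ lies in arbitrarily small boxes of $\mathcal B$ with directions in this set. Then for any $\delta>0$ and all sufficiently small $\rho>0$ the following holds.}

\textit{If $K$ is a union of compact sets $K_1,\dots,K_m$ of diameter at most $\rho$, then each $K_j$ can be covered by finitely many boxes of $\mathcal B$, with closures in the open $\rho$-neighborhood of $K_j$, so that the images under $U$ of the sides of all these boxes form a $\delta$-mosaic.}

\bigskip

\textbf{Proof.} Call points $\bx,\bx'\in K$ \emph{distant} if $\|U(\bx)-U(\bx')\|\ge\delta/2$. There is $\gamma>0$ such that for any distant points the set
$$
\{\ba\in A:\ |\ba\cdot(U(\bx)-U(\bx'))|\le\gamma\}\eqno(3.6)
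$$
is contained in some $E(\bz,\bz')$. Otherwise, take counterexamples with $\gamma\to0$ and pass to a subsequence along which the set (3.6) is constant and the two points converge. The limits $\bz,\bz'$ are distinct and $E(\bz,\bz')$ contains this set, a contradiction.

Let $\rho$ be so small that for all $\ba\in A$, $\bx\in K$ and $\bx'\in\R^d$ with $\|\bx-\bx'\|\le\rho$,
$$
\|U(\bx)-U(\bx')\|\le\delta/4,\qquad|\ba\cdot(U(\bx)-U(\bx'))|\le\gamma/2.\eqno(3.7)
$$

We cover $K_1,\dots,K_m$ in turn, keeping all levels linearly independent over $\Q$. Each box used for $K_j$ will have a marked point in $K_j$, and its closure will lie in the open ball of radius $\rho$ about that point. We write $\bx_\sigma$ for the marked point of the box from which the face $Y_\sigma$ comes.

Suppose $K_1,\dots,K_{j-1}$ have been covered, and let $\bx\in K_j$. By Lemma 3.1, at most $D$ of the hyperplanes $H_\sigma$ constructed so far pass through $U(\bx)$. For each of these with $\bx_\sigma$ distant from $\bx$, remove from $A$ a set $E(\bz,\bz')$ which contains the set (3.6) for the pair $\bx,\bx_\sigma$. The remaining directions form an admissible set. Choose a box $\Delta\in\mathcal B$ containing $\bx$ with directions in this set, and mark the point $\bx$. Take $\Delta$ so small that $\overline\Delta$ lies in the open ball of radius $\rho$ about $\bx$ and $U(\overline\Delta)$ misses every earlier $H_\sigma$ which does not pass through $U(\bx)$.

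Finitely many of these boxes cover $K_j$. By compactness, all the above properties survive a small change of their levels. We make such a change so that the old and new levels together are linearly independent over $\Q$. This completes the construction and gives (M1).

To verify (M2), suppose $H_\sigma$ meets $Y_\tau$ and $H_\tau$ meets $Y_\sigma$. If $\bx_\sigma$ and $\bx_\tau$ are not distant, then $\operatorname{diam}(Y_\sigma\cup Y_\tau)\le\delta$ by (3.7). Suppose they are distant. Then they belong to different steps, and we may assume that $Y_\sigma$ was constructed first. Since $H_\sigma$ meets $Y_\tau$, it passes through $U(\bx_\tau)$. By the choice of directions at $\bx_\tau$,
$$
|\ba_\tau\cdot(U(\bx_\tau)-U(\bx_\sigma))|>\gamma.
$$
But $H_\tau$ meets both $Y_\tau$ and $Y_\sigma$. By (3.7), both $\ba_\tau\cdot U(\bx_\tau)$ and $\ba_\tau\cdot U(\bx_\sigma)$ are then within $\gamma/2$ of $t_\tau$. This is a contradiction. \hfill$\square$

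\heading{4. Universal approximation with finitely many centroids}

For a closed ball $Q\subset\R^d$, let $\mathcal H(Q)$ be the space of homeomorphisms of $\R^d$ equal to the identity outside $Q$, with the topology of uniform convergence. This topology is given by the complete metric $\sup\|h_1-h_2\|+\sup\|h_1^{-1}-h_2^{-1}\|$. The following theorem is our main result.

\bigskip

\textbf{Theorem 4.1.} \textit{For every $d\ge2$ there are a constant $C_d$ and a set $S=\{\bc_1,\dots,\bc_k\}\subset\Q^d$, where $k\le\exp(C\sqrt d\log^2d)$ and $C$ is an absolute constant, with the following property. Assume $X\subset\R^d$ is a compact set without interior points, lying in the interior of a closed ball $Q$. Then for a typical $h\in\mathcal H(Q)$ and any $f\in C(h(X))$ there exist $g_i\in C(\R)$ such that $|g_i|\le C_d\|f\|$ and}
$$
f(\bx)=\sum_{i=1}^kg_i(\|\bx-\bc_i\|)\qquad\textit{for all }\bx\in h(X).\eqno(4.1)
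$$

\textbf{Proof.} Let $S_0$ consist of the points $(s,s^2,\dots,s^d)$, $s=1,\dots,(d+1)^2$. No $d+1$ of them lie in a hyperplane. Put
$$
D=d+1,\qquad U(\bx)=(\|\bx\|^2,\bx),\qquad A=\{(1,-2\bc):\ \bc\in S_0\}.
$$
Every vector of $A^*$ is a positive multiple of a vector $(1,-2\bc)$ with $\bc\in\Q^d$. Let $S$ be the set of these points $\bc$. Its size is bounded by (3.2). Since
$$
(1,-2\bc)\cdot U(\bx)=\|\bx-\bc\|^2-\|\bc\|^2,
$$
a continuous function of $\bb\cdot U(\bx)$, $\bb\in A^*$, is a continuous radial function with centroid in $S$. It is therefore enough to verify condition $(*)$ of Lemma 3.3 for $\mathcal E=\mathcal H(Q)$ and $u_h=U\circ h|_X$.

Let $h_0\in\mathcal H(Q)$, $\varepsilon>0$ and $\delta>0$ be given. The compact set $K=h_0(X)$ has no interior points and lies in the interior of $Q$. A set $E(\bz,\bz')$ corresponds to the points of $S_0$ equidistant from $\bz$ and $\bz'$, so it has at most $d$ elements. An admissible set thus retains at least $(d+1)^2-(d+1)d=d+1$ points $\bc$. For any $\bx$, the corresponding gradients $2(\bx-\bc)$ span $\R^d$. By the inverse function theorem, the class of all boxes satisfies the hypothesis of Lemma 3.4.

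Take $\rho$ as small as that lemma requires, and also so small that $3\rho(2d+1)^d<\varepsilon$ and the $\rho$-neighborhood of $K$ lies in $Q$. Divide $\R^d$ into a grid of closed cubes of diameter $\rho$. Let $K_j$ be their nonempty intersections with $K$, and let $O_j$ be the open $\rho$-neighborhood of $K_j$. Give two cubes the same color if their integer indices are congruent modulo $2d+1$. There are $(2d+1)^d$ colors, each $O_j$ has diameter at most $3\rho$, and the sets $O_j$ of one color are disjoint.

List the boxes given by Lemma 3.4 as $\Delta_1,\dots,\Delta_l$, one color after another. They cover $K$. If $Z$ is the union of their boundaries, then $Y=U(Z)$ is a $\delta$-mosaic. Take any open neighborhood of $Y$, and let $O\supset Z$ be its preimage under $U$. We move $K$ into $O$ by pushing it towards the boundaries of the boxes, as in the Federer--Fleming deformation \cite{FF}.

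Put $X_0=K$. Suppose the compact set $X_{i-1}$, without interior points, has been defined. Choose a point of $\Delta_i\setminus X_{i-1}$ and identify $\overline{\Delta_i}$ with the closed unit ball so that this point is the center. For a small $\alpha>0$, the homeomorphism $\bv\mapsto\|\bv\|^{\alpha-1}\bv$ of the ball fixes the boundary and takes $X_{i-1}\cap\Delta_i$ into $O$. Extend it by the identity to $h_i\in\mathcal H(Q)$, and put $X_i=h_i(X_{i-1})$.

Follow a point $\bx_0\in K$ through the positions $\bx_i=h_i(\bx_{i-1})$. We have $\bx_{i-1}\in\Delta_i$ for some $i$, since otherwise the point would never move and would lie in no box. For the last such $i$, we get $\bx_l=\bx_i\in O$. Hence $h=h_l\circ\dots\circ h_1\circ h_0$ maps $X$ into $O$.

Finally, the maps $h_i$ of one color preserve each $O_j$ of that color and fix all other points. Together they move any point by at most $3\rho$. Therefore $\sup\|h-h_0\|\le3\rho(2d+1)^d<\varepsilon$, and $(*)$ holds. \hfill$\square$

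\bigskip

The property of $S$ is preserved by similarities and by adding points. Since $S$ is rational, any cubic grid with sufficiently many points on a side may serve as the set of centroids, whatever its position and spacing. The proof also applies to ridge functions. One takes $D=d$, $U(\bx)=\bx$, and for $A$ a set of $d^2$ rational vectors, any $d$ of which are independent.

We can now characterize, up to homeomorphism, the sets asked for in \cite{II}.

\bigskip

\textbf{Theorem 4.2.} \textit{Assume $d\ge2$, $S$ is the set from Theorem 4.1 and the activation $g\in C(\R)$ is not mean periodic. For a compact set $X\subset\R^d$ the following statements are equivalent:}

\textit{(a) $X$ has no interior points;}

\textit{(b) for any $\varepsilon>0$ there is a homeomorphism $h$ of $\R^d$, moving each point by less than $\varepsilon$, such that $\mathcal R(S)=C(h(X))$;}

\textit{(c) $\mathcal G(g,S')$ is dense in $C(h(X))$ for some finite set $S'$ and some homeomorphism $h$ of $\R^d$.}

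\bigskip

\textbf{Proof.} By Theorem 4.1, (a) implies (b). If (b) holds, approximate each $g_i$ in (4.1), uniformly on a sufficiently long interval, by a linear combination of translates of $g$. This gives (c) with $S'=S$. If $X$ has an interior point, then so does $h(X)$. By Theorem 2.1, $h(X)$ then contains a cycle with respect to $S'$, and (c) fails. \hfill$\square$

\bigskip

With a special activation function, of the kind used by Maiorov and Pinkus \cite{MP}, one hidden unit per centroid is enough and only the shifts have to be adjusted.

\bigskip

\textbf{Corollary 4.1.} \textit{There is $g\in C^\infty(\R)$ such that for $S$, $X$ and $h$ as in Theorem 4.1, for any $f\in C(h(X))$ and any $\varepsilon>0$, there exist $\nu_1,\dots,\nu_k\in\R$ with}
$$
\Big|f(\bx)-\sum_{i=1}^kg(\|\bx-\bc_i\|-\nu_i)\Big|<\varepsilon\qquad\textit{for all }\bx\in h(X).
$$

\textbf{Proof.} Let $P_1,P_2,\dots$ list each polynomial with rational coefficients infinitely often. Choose a smooth $g$ with $g(t+j^2)=P_j(t)$ for $0\le t\le j$. Let $L$ bound all the distances $\|\bx-\bc_i\|$ on $h(X)$. For each $g_i$ in (4.1) there is $j\ge L$ with $|g_i-P_j|<\varepsilon/k$ on $[0,L]$. Take $\nu_i=-j^2$. \hfill$\square$

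\bigskip

\textbf{Remark 4.1.} The sufficient condition of \cite[Theorem 3.2]{II} can be stated as follows. Discard all points of $X$ which are alone on a sphere about some centroid, and repeat this with the remaining set. The condition is that every point is eventually discarded. Now a disc stays connected after finitely many points are removed. So at each round it can lose, for each centroid, only its nearest and its farthest remaining point. The condition thus fails for every set containing a disc, whereas Theorem 4.1 applies to spheres of dimension $d-1$.

\heading{5. Superpositions with one nonlinear inner function}

For ridge functions and a graph, the deformation can be carried out along the vertical lines only. This leads to the following theorem. We write $I=[0,1]$.

\bigskip

\textbf{Theorem 5.1.} \textit{For every $n\ge2$ there are $\ba_q\in\Q^n$ and $\lambda_q\in\{0,1\}$, $q=1,\dots,k$, where $k\le\exp(C\sqrt n\log^2n)$ and $C$ is an absolute constant, with the following property. For a typical $\psi\in C(I^n)$, every $f\in C(I^n)$ has the form}
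$$
f(\bx)=\sum_{q=1}^kg_q\big(\ba_q\cdot\bx+\lambda_q\psi(\bx)\big),\qquad g_q\in C(\R).
$$

\textbf{Proof.} Put $D=d=n+1$ and let $U$ be the identity. Let $A$ consist of the vectors $(\ba,0)$ and $(\ba,1)$, where $\ba=(s,s^2,\dots,s^n)$, $s=1,\dots,(n+1)^2$. Any $n$ vectors of the first kind are independent, and so are any $n+1$ of the second kind. After rescaling, each vector of $A^*$ has last coordinate $0$ or $1$. So it suffices to verify $(*)$ for $\mathcal E=C(I^n)$ and $u_\psi(\bx)=(\bx,\psi(\bx))$.

Let $K$ be the graph of a function $\psi_0\in C(I^n)$. Distinct points of $K$ have distinct projections to $I^n$. Hence a set $E(\bz,\bz')$ contains at most $n-1$ vectors of the first kind and at most $n$ of the second. Every admissible set therefore contains $n$ vectors of the first kind and one of the second. These are the directions of boxes of the form
$$
\Delta=\{(\bx,z):\ \bx\in P,\ \alpha^-(\bx)<z<\alpha^+(\bx)\},\qquad\alpha^\pm(\bx)=t^\pm-\ba\cdot\bx,
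$$
where $P\subset\R^n$ is an open parallelepiped. Let $\mathcal B$ consist of those for which $\alpha^-<\psi_0<\alpha^+$ on $\overline P\cap I^n$. This condition survives small changes of the levels. Choosing first $t^\pm$ and then $P$, we obtain arbitrarily small boxes of $\mathcal B$ about any point of $K$.

Given $\delta>0$ and a sufficiently small $\rho>0$, Lemma 3.4 provides boxes $\Delta_1,\dots,\Delta_l\in\mathcal B$ of diameter at most $3\rho$, which cover $K$ and whose sides form a $\delta$-mosaic $Y$. For $L>0$ put
$$
\chi_i(\bx)=\min\{1,\ L\operatorname{dist}(\bx,\R^n\setminus P_i)\},\qquad
\psi_L=\psi_0+\max_i\,\chi_i\cdot(\alpha_i^+-\psi_0).
$$
The function $\psi_L$ is continuous. At any $\bx\in I^n$ the maximum is positive, so it is attained for an index $i$ with $\bx\in P_i$. Both $(\bx,\psi_0(\bx))$ and $(\bx,\psi_L(\bx))$ lie in $\overline{\Delta_i}$. Hence $\|\psi_L-\psi_0\|\le3\rho$.

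If $\chi_i(\bx)=1$, the point $(\bx,\psi_L(\bx))$ is on the top side of $\Delta_i$. Otherwise $\bx$ is within $1/L$ of $\partial P_i$, and the point is within $(1+\|\ba\|)/L$ of a vertical side. Thus for large $L$ the graph of $\psi_L$ lies in any prescribed neighborhood of $Y$. This proves $(*)$. \hfill$\square$

\bigskip

A space of inner functions of dimension less than $n+1$ cannot suffice. Indeed, a basis of such a space would map $I^n$ one-to-one into $\R^n$. By invariance of domain the image has interior points, and on such a set sums of ridge functions with finitely many directions are not dense (see \cite{Ism}).

Vitushkin and Henkin \cite{Vit} proved that superpositions with finitely many fixed continuously differentiable inner functions do not exhaust $C(I^n)$, $n\ge2$. So $\psi$ cannot be of class $C^1$. On the other hand, Fridman \cite{Fri} showed that Kolmogorov's inner functions can be chosen Lipschitz. For two variables the same is true of $\psi$.

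\bigskip

\textbf{Theorem 5.2.} \textit{There are a Lipschitz function $\psi$ on $I^2$ and vectors $\bb_1,\dots,\bb_k\in\R^2$ such that every $f\in C(I^2)$ has the form}
$$
f(\bx)=\sum_{q=1}^kg_q\big(\psi(\bx)-\bb_q\cdot\bx\big),\qquad g_q\in C(\R).
$$
\textit{Consequently, $\mathcal R(S)=C(X)$ for some finite $S\subset\R^3$ and some Lipschitz graph $X$ over $I^2$.}

\bigskip

\textbf{Proof.} Let $\ba_1=(1,0)$, $\ba_2=(0,1)$, $\ba_3=(-1,-1)$, and let $A\subset\Q^3$ consist of the three vectors $(-\ba_i,1)$. All vectors of $A^*$ have a positive last coordinate. Put $\omega(\bv)=\min_i\ba_i\cdot\bv$, and note that $\omega(\bv)<0$ for $\bv\ne\mathbf 0$. Let $\mathcal E$ be the set of functions on $I^2$ with $\psi(\bx)-\psi(\bx')\ge\omega(\bx-\bx')$ for all $\bx,\bx'$. It is a closed subset of $C(I^2)$ consisting of Lipschitz functions, and it is closed under finite maxima and minima. We verify $(*)$ for $u_\psi(\bx)=(\bx,\psi(\bx))$.

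Multiplying by a constant $\kappa<1$ close to $1$, we find in any nonempty open subset of $\mathcal E$ a function $\psi_0$ with
$$
\psi_0(\bx)-\psi_0(\bx')\ge\kappa\,\omega(\bx-\bx').\eqno(5.1)
$$
Given $\rho>0$, choose finitely many points $\bx_j\in I^2$ so that $\max_j[\psi_0(\bx_j)+\omega(\bx-\bx_j)]\ge\psi_0(\bx)-\rho$ on $I^2$. Choose numbers $t_{ji}$, linearly independent over $\Q$, within $\rho$ of $\psi_0(\bx_j)-\ba_i\cdot\bx_j$. Put
$$
\phi_j(\bx)=\min_i(t_{ji}+\ba_i\cdot\bx),\qquad\psi=\max_j\phi_j\in\mathcal E.
$$
Then $\psi\ge\psi_0-2\rho$, while (5.1) gives $\phi_j(\bx)\le\psi_0(\bx)+(1-\kappa)\omega(\bx-\bx_j)+\rho$. Hence $\|\psi-\psi_0\|\le2\rho$, and $(1-\kappa)|\omega(\bx-\bx_j)|\le3\rho$ wherever $\psi(\bx)=\phi_j(\bx)$. The graph of $\psi$ is the union of the nonempty sets among
$$
Y_{ji}=\{(\bx,\psi(\bx)):\ \psi(\bx)=\phi_j(\bx)=t_{ji}+\ba_i\cdot\bx\},
$$
and their diameters tend to zero uniformly as $\rho\to0$.

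We claim that these faces form a $\delta$-mosaic for small $\rho$. If not, take pairs of faces violating (M2) with $\rho\to0$. Distinct parallel planes are disjoint, so along a subsequence the two faces have fixed indices $i\ne i'$. We may also assume that they shrink to points $(\bx,\psi_0(\bx))$ and $(\bx',\psi_0(\bx'))$, where $\bv=\bx-\bx'\ne\mathbf 0$. The plane of each face meets the other face, so in the limit
$$
\psi_0(\bx)-\psi_0(\bx')=\ba_i\cdot\bv=\ba_{i'}\cdot\bv.
$$
Interchanging the points if necessary, assume that this number is nonpositive. Since $\ba_1+\ba_2+\ba_3=\mathbf 0$, it equals $\omega(\bv)$. Then (5.1) gives $\omega(\bv)\ge\kappa\omega(\bv)$, which is impossible. Thus $(*)$ holds, and Lemma 3.3 gives the first statement.

For the second, put $z(\bx)=(L+\psi(\bx)-\|\bx\|^2)^{1/2}$ with a large constant $L$. This function is Lipschitz, and
$$
\|(\bx,z(\bx))-(\bb_q/2,0)\|^2=\psi(\bx)-\bb_q\cdot\bx+L+\|\bb_q\|^2/4.
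$$
It remains to take for $X$ the graph of $z$ and for $S$ the set of points $(\bb_q/2,0)$. \hfill$\square$

\bigskip

\textbf{Remark 5.1.} We do not know whether Theorem 5.2 extends to $n\ge3$. Nor do we know the least number of centroids in Theorem 4.1. For $d\ge3$, Sternfeld's theorem \cite{St}, applied to a hypersurface, shows that it is at least $2d-1$.

\begin{thebibliography}{99}

\bibitem{Br} D. S. Broomhead and D. Lowe, Multivariable functional interpolation and adaptive networks, \textit{Complex Systems} \textbf{2} (1988), 321--355.

\bibitem{FF} H. Federer and W. H. Fleming, Normal and integral currents, \textit{Ann. of Math.} \textbf{72} (1960), 458--520.

\bibitem{Fri} B. L. Fridman, An improvement in the smoothness of the functions in A. N. Kolmogorov's theorem on superpositions, \textit{Dokl. Akad. Nauk SSSR} \textbf{177} (1967), 1019--1022.

\bibitem{Hed} T. Hedberg, The Kolmogorov superposition theorem, Appendix II in H. S. Shapiro, \textit{Topics in Approximation Theory}, Lecture Notes in Math. 187, Springer, 1971.

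\bibitem{Ism} V. E. Ismailov, \textit{Ridge Functions and Applications in Neural Networks}, Amer. Math. Soc., 2021; see also \textit{Notes on ridge functions and neural networks}, arXiv:2005.14125.

\bibitem{II} A. Ismayilova and M. Ismayilov, On the universal approximation property of radial basis function neural networks, arXiv:2304.02220 (2023).

\bibitem{Kah} J.-P. Kahane, Sur le th\'eor\`eme de superposition de Kolmogorov, \textit{J. Approx. Theory} \textbf{13} (1975), 229--234.

\bibitem{Kol} A. N. Kolmogorov, On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, \textit{Dokl. Akad. Nauk SSSR} \textbf{114} (1957), 953--956.

\bibitem{Lia} Y. Liao, S.-C. Fang and H. L. W. Nuttle, Relaxed conditions for radial-basis function networks to be universal approximators, \textit{Neural Networks} \textbf{16} (2003), 1019--1028.

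\bibitem{LN} N. Linial and N. Nisan, Approximate inclusion-exclusion, \textit{Combinatorica} \textbf{10} (1990), 349--365.

\bibitem{MP} V. Maiorov and A. Pinkus, Lower bounds for approximation by MLP neural networks, \textit{Neurocomputing} \textbf{25} (1999), 81--91.

\bibitem{Mar} D. E. Marshall and A. G. O'Farrell, Approximation by a sum of two algebras. The lightning bolt principle, \textit{J. Funct. Anal.} \textbf{52} (1983), 353--368.

\bibitem{Ost} P. A. Ostrand, Dimension of metric spaces and Hilbert's problem 13, \textit{Bull. Amer. Math. Soc.} \textbf{71} (1965), 619--622.

\bibitem{Park} J. Park and I. W. Sandberg, Approximation and radial-basis-function networks, \textit{Neural Computation} \textbf{5} (1993), 305--316.

\bibitem{Sch} L. Schwartz, Th\'eorie g\'en\'erale des fonctions moyenne-p\'eriodiques, \textit{Ann. of Math.} \textbf{48} (1947), 857--929.

\bibitem{Sko} A. Skopenkov, A description of continua basically embeddable in $\R^2$, \textit{Topology Appl.} \textbf{65} (1995), 29--48.

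\bibitem{Spr} D. A. Sprecher, On the structure of continuous functions of several variables, \textit{Trans. Amer. Math. Soc.} \textbf{115} (1965), 340--355.

\bibitem{Sp} J. P. Sproston and D. Straus, Sums of subalgebras of $C(X)$, \textit{J. London Math. Soc.} \textbf{45} (1992), 265--278.

\bibitem{St} Y. Sternfeld, Dimension, superposition of functions and separation of points, in compact metric spaces, \textit{Israel J. Math.} \textbf{50} (1985), 13--53.

\bibitem{Vit} A. G. Vitushkin and G. M. Henkin, Linear superpositions of functions, \textit{Russian Math. Surveys} \textbf{22} (1967), no. 1, 77--125.

\end{thebibliography}

\end{document}
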